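# An Integral Test for Maximum Utility Prediction of Binary Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how quickly the maximum utility estimator of Elliott and Lieli (2010) approaches the best rule in a possibly misspecified model. Utility is bounded. Either the data are i.i.d. and the model has finite Vapnik–Chervonenkis (VC) dimension, or the data are stationary and strongly mixing at a sufficient polynomial rate and the model has polynomial bracketing numbers. The best rule need not exist or be unique. We show that the expected utility shortfall $R_n$ satisfies $\sum_n n^{-1/2}R_n<\infty$, which strengthens the known $o(n^{-1/2})$ rate. The criterion is exact: every nonincreasing sequence that passes it is eventually a lower bound for $R_n$ in some one-parameter problem. Up to a polynomially small remainder, half the tail of the same series equals the Wasserstein error in the limit theorem for maximized sample utility.

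## 1 Introduction

A lender deciding on an application, or an investor choosing a side of the market, acts on a binary forecast estimated from past data. Two errors matter to such a decision maker. The estimated rule earns less than the best rule in the model, a shortfall we call regret. The utility it earns in sample also overstates, on average, what the model can deliver. Elliott and Lieli (2010), hereafter EL, study both errors for an extension of the Manski (1985) maximum score estimator. Their Proposition 3 assumes an essentially unique, well separated optimum. It shows that maximized sample utility is asymptotically normal and that regret is $o_p(n^{-1/2})$, and it leaves the exact order of regret open.

Other work gives two kinds of guarantee for i.i.d. data. For a model of VC dimension $d$, expected regret is at most a constant times $(d/n)^{1/2}$, uniformly over distributions. See Kitagawa and Tetenov (2018) for this classical bound in a welfare setting, and Su (2021) for related bounds in the EL framework. For a fixed distribution, Luedtke and Chambaz (2017) obtain $o_p(n^{-1/2})$ for any Donsker class, without uniqueness. Hanneke and Xu (2025) obtain $o(n^{-1/2})$ in expectation for classification with VC classes. They also show that, for infinite classes, any given $o(n^{-1/2})$ sequence can be a lower bound for infinitely many $n$. Hanneke and Moran (2026) develop the corresponding theory for optimal algorithms. Faster rates are available under curvature or margin conditions (Kim and Pollard (1990), Massart and Nédélec (2006)).

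These lower bounds may suggest that nothing beyond $o(n^{-1/2})$ holds in general. However, they concern subsequences, and we find a further restriction that links different sample sizes. With bounded utility, i.i.d. data and VC dimension $d$, expected regret $R_n$ satisfies
$$\sum_{n=1}^{\infty}n^{-1/2}\sup_{m\ge n}R_m\le C d^{1/2}\tag{1}$$
for every distribution. This inequality implies both the uniform bound and the $o(n^{-1/2})$ rate. It also excludes regret of order $n^{-1/2}/\log n$, which those results allow. We prove a converse, so that convergence of the series is an exact test. For example, regret of order $n^{-1/2}(\log n)^{-a}$ is possible if and only if $a>1$.

The same series governs the in-sample error. Up to a polynomially small remainder, half its tail is the Wasserstein distance between normalized sample utility and its limit. Both findings hold for serially dependent data under EL's Conditions 1–4, with constants that depend on the problem. Their Condition 5, on the set of optima, is not needed.

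The closest ideas we know of are the integral formulas of Pathak and Zhivotovskiy (2026) and Zadik (2026). These express a Gaussian width as the squared error of a least squares estimator, integrated over noise levels in a Gaussian model. Our formula concerns regret, summed over sample sizes, for non-Gaussian and possibly dependent data. Its proof uses a Gaussian approximation for suprema with drift in the manner of Chernozhukov, Chetverikov and Kato (2016), based on the smoothing method of Chatterjee (2005). It then compares slopes of nearby convex functions, a device due to Griffiths (1964). Yang and Yuan (2026) use a related subgradient bound on regret in linear stochastic optimization.

Section 2 sets out the decision problem. Section 3 gives the main result, and Section 4 shows which rates occur. Section 5 concludes, and proofs are in the Appendix.

## 2 The Forecasting Framework

The outcome is $Y\in\{-1,1\}$, the covariates are $X\in\mathbb R^k$, and $Z=(Y,X)$. EL show that, up to a positive factor and a term free of the action, the utility of action $a\in\{-1,1\}$ is $\omega(Z)a$, where
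$$\omega(y,x)=b(x)[y+1-2c(x)].$$
Here $c(x)$ is the probability cutoff implied by preferences and $b(x)$ measures the stakes. The model consists of the rules $sign[h(x,\theta)]$, $\theta\in\Theta$, with $sign(0)=-1$. Define
$$s(z,\theta)=\omega(z)\,sign[h(x,\theta)],\qquad S(\theta)=Es(Z,\theta),\qquad S^*=\sup_{\theta\in\Theta}S(\theta).$$
The regret of a rule is $\Delta(\theta)=S^*-S(\theta)$. The distance between two rules is $\rho(\theta,\theta')=E|s(Z,\theta)-s(Z,\theta')|$.

**Condition 1** *(i) $\Theta$ is a nonempty Borel subset of $\mathbb R^p$ and $h$ is jointly Borel measurable. (ii) $\omega$ is Borel measurable and $|\omega|\le1/2$. (iii) $\{Z_i\}$ is a strictly stationary sequence of copies of $Z$ on a complete probability space.*

For bounded utility the value $1/2$ is only a choice of units. It gives $0\le\Delta\le1$ and $\rho\le1$. Parts (i) and (iii) make the sample suprema below measurable.

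## 3 Estimating the Best Rule

### 3.1 The Estimator and Its Two Errors

Let $S_n(\theta)=n^{-1}\sum_{i=1}^ns(Z_i,\theta)$. The maximum utility (MU) estimator $\hat\theta_n$ is any measurable selection from $\arg\max_\theta S_n(\theta)$. Its out-of-sample and in-sample errors are measured by
$$R_n=E\Delta(\hat\theta_n)\qquad\text{and}\qquad \xi_n=n^{1/2}\Big[\max_{\theta\in\Theta}S_n(\theta)-S^*\Big].$$
To compare the laws of two random variables we use the Wasserstein distance $\mathcal W(U,V)$, the supremum of $|E\phi(U)-E\phi(V)|$ over functions $\phi$ with Lipschitz constant one. We write $a_n\asymp a_n'$ if the ratio is bounded away from zero and infinity for large $n$.

### 3.2 Asymptotic Properties

**Condition 2** *One of the following holds.*

*(i) The data are i.i.d., and the sets $\{x:h(x,\theta)>0\}$, $\theta\in\Theta$, have VC dimension at most $d$, for an integer $d\ge1$.*

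*(ii) For some $v>0$, the functions $s(\cdot,\theta)$ can be covered, on the support of $Z$, by $O(\delta^{-v})$ brackets $[\underline s,\bar s]$ with $E[\bar s(Z)-\underline s(Z)]\le\delta$. The strong mixing coefficients satisfy $\alpha(i)=O(i^{-A})$ for some $A>1+v$.*

Part (i) covers polynomial rules of fixed degree with any distribution of $Z$. Part (ii) covers the setting of EL. Besides bounded utility, measurability and stationarity, their Conditions 1–4 require the following.

- $\Theta$ is compact and $|h(x,\theta)-h(x,\theta')|\le M_2\|\theta-\theta'\|^\lambda$.
- For $\theta$ in a set $\Theta_0$ and small $\delta$, $P[|h(X,\theta)|\le\delta]\le M_3\delta^r$. For other $\theta$, $h$ depends only on finitely supported covariates.
- The mixing exponent satisfies $A>(W^2-1)/2$, where $W$ is the smallest even integer above $4p/(r\lambda)$.

Lemma 1 shows that these imply Condition 2(ii) with $v=p/(r\lambda)$.

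Let $J_n(\theta)=n^{1/2}[S_n(\theta)-S(\theta)]$. Let $J$ be the centered Gaussian process whose covariance function is the limit of that of $J_n$. By Lemma 2 we may take its paths to be bounded and uniformly $\rho$-continuous. Set
$$M^*=\lim_{t\downarrow0}\ \sup_{\theta:\,\Delta(\theta)\le t}J(\theta).$$
This is the familiar limit for an estimated optimal value (Shapiro (1991), Nguyen, Westerhout and Guo (2026)).

EL's Condition 5 requires in particular that the set $\Theta^*$ of maximizers of $S$ be a nonempty subset of $\Theta_0$, that $\Delta$ be bounded away from zero outside each $\varepsilon$-neighborhood of $\Theta^*$, and that all maximizers give the same rule almost surely. In that case $M^*\sim N(0,V^*)$, where $V^*$ is the long run variance of $s(Z_i,\theta^*)$ for $\theta^*\in\Theta^*$ (Lemma 1).

Finally, define
$$T_n=\frac12\sum_{m>n}m^{-1/2}R_m .$$

**Proposition 1** *Suppose Conditions 1 and 2 hold.*

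*(a) $\sum_{n\ge1}n^{-1/2}\sup_{m\ge n}R_m<\infty$. Under Condition 2(i), inequality (1) holds with an absolute constant $C$.*

*(b) For some $\kappa>0$,*
$$\mathcal W(\xi_n,M^*)=T_n+O(n^{-\kappa})\qquad\text{and}\qquad E\xi_n-EM^*=T_n+O(n^{-\kappa}).$$
*Under Condition 2(i), for $n\ge d$, both remainders are bounded in absolute value by $Cd^{1/2}(d/n)^{1/14}$ with $C$ absolute.*

*(c) Under Condition 2(i), if $R_n\asymp n^{-\gamma}\ell(n)$ with $1/2\le\gamma<2/3$ and $\ell$ slowly varying, then both remainders are $o(T_n)$.*

The terms of the series in (a) with index in $(n/2,n]$ add up to at least $n^{1/2}R_n/2$. Hence $n^{1/2}R_n\to0$, and $R_n\le2C(d/n)^{1/2}$ under Condition 2(i). Since $T_n\to0$, part (b) gives $\xi_n\to^dM^*$. Both convergence statements of EL's Proposition 3 are therefore special cases.

The order $d^{1/2}$ in (1) cannot be reduced. Take $\omega=y/2$, let $X$ be uniform on $d\ge2$ shattered points, and let $Y$ be a function of $X$. Averaged over the $2^d$ such functions, any estimator errs on an unseen point with probability $1/2$. Average regret is then at least $\frac12(1-1/d)^n\ge1/8$ for $n\le d$, so the series is at least $d^{1/2}/8$ for one of these distributions.

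Parts (b) and (c) relate overfitting to forecast performance. Suppose Condition 2(i) holds, $M^*$ is a centered normal variable, and $R_n$ is regularly varying with index $-\gamma$, $1/2\le\gamma<2/3$. Karamata's theorem then gives
$$\frac{E\max_\theta S_n(\theta)-S^*}{R_n}\longrightarrow\frac1{2\gamma-1},$$
with an infinite limit at $\gamma=1/2$. We do not claim that the remainder in (b) is optimal. When $R_n\asymp n^{-2/3}$, as in cube root asymptotics, (b) gives only an upper bound on the Wasserstein distance.

## 4 Attainable Rates: Analytical Examples

One parameter is enough to show that Proposition 1(a) is exact. In the *threshold problem* the data are i.i.d., $X$ is uniform on $[0,1]$, $\omega(y,x)=y/2$, and $h(x,\theta)=\theta-x$ with $\Theta=[0,1]$. The function $p(x)=P(Y=1\mid X=x)$ is nonincreasing and is below $1/2$ for $x>0$. The model is correctly specified, with unique optimum $\theta^*=0$. Condition 2(i) holds with $d=1$, and the examples below satisfy all five conditions of EL.

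**Proposition 2** *In each of the following cases there is a threshold problem in which the conclusion holds for every choice of maximizers $\hat\theta_n$.*

*(a) If $a_n>0$ is nonincreasing and $\sum n^{-1/2}a_n<\infty$, then $R_n\ge a_n$ for all large $n$.*

*(b) If $a_n=n^{-\gamma}\ell(n)$ with $1/2\le\gamma<2/3$, $\ell$ slowly varying and $\sum n^{-1/2}a_n<\infty$, then $R_n\asymp a_n$.*

*(c) If $e_n\to0$, then $\mathcal W(\xi_n,M^*)\ge e_n$ for all large $n$, where $M^*\sim N(0,V^*)$.*

Together, Propositions 1(a) and 2(a) give the integral test. *A positive nonincreasing sequence $a_n$ is eventually a lower bound for $R_n$, in some problem satisfying Conditions 1 and 2, if and only if $\sum n^{-1/2}a_n<\infty$.* Likewise, for slowly varying $\ell$, the sequence $n^{-1/2}\ell(n)$ is the exact order of $R_n$ in some such problem if and only if $\sum\ell(n)/n<\infty$.

For instance, for each $a>1$ there is a threshold problem with
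$$R_n\asymp n^{-1/2}(\log n)^{-a}\qquad\text{and}\qquad\mathcal W(\xi_n,M^*)\asymp(\log n)^{1-a}.$$
By part (c), EL's conditions imply no rate for their normal approximation in this distance.

The $o_p(n^{-1/2})$ results of EL and of Luedtke and Chambaz rest on stochastic equicontinuity. That property alone does not give summability.

**Proposition 3** *There is an i.i.d. problem satisfying Condition 1 in which $\{s(\cdot,\theta)\}$ is a Donsker class and $R_n\ge c\,n^{-1/2}/\log n$ for some $c>0$ and all large $n$.*

## 5 Conclusion

With bounded utility, and under either the VC or the bracketing and mixing condition, the expected regret of the MU estimator is summable against $n^{-1/2}$. Convergence of this series determines exactly which nonincreasing sequences can bound regret from below at all large sample sizes. Up to a polynomially small term, half its tail is also the error in the limit approximation for sample utility. Problems in which regret stays close to $n^{-1/2}$ are therefore problems in which that approximation improves very slowly.

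## 6 Appendix: Proofs

The positive constants $C$, $c$ and $\kappa$ may change from line to line. In Lemmas 2–4 and the proof of Proposition 1, constants are absolute under Condition 2(i). Under Condition 2(ii) they may depend on the model and the process.

**Lemma 1** *EL's Conditions 1–4 imply Condition 2(ii) with $v=p/(r\lambda)$. If their Condition 5 also holds, then $M^*=J(\theta^*)$ for any $\theta^*\in\Theta^*$.*

**Proof** Let $\theta_0\in\Theta_0$ and $\|\theta-\theta_0\|\le\varepsilon$. The two rules agree unless $|h(x,\theta_0)|\le M_2\varepsilon^\lambda$, an event of probability $O(\varepsilon^{r\lambda})$ uniformly in $\theta_0$. All such $s(\cdot,\theta)$ therefore lie in one bracket of size $O(\varepsilon^{r\lambda})$. The set $\Theta_0$ is covered by $O(\varepsilon^{-p})$ of these balls, and $\Theta\setminus\Theta_0$ produces finitely many rules. This gives the bracketing bound. Since $W\ge2$ and $W>4v$,
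$$A>(W^2-1)/2\ge1+W/4>1+v.$$

Under Condition 5, $\Delta(\theta)\to0$ forces the Euclidean distance from $\theta$ to $\Theta^*\subset\Theta_0$ to vanish. Elements of $\Theta^*$ are at $\rho$-distance zero from one another, so the preceding bound gives $\rho(\theta,\theta^*)\to0$. Continuity of $J$ completes the proof. ■

**Lemma 2** *Under Conditions 1 and 2, $J$ has a version with bounded, uniformly $\rho$-continuous paths and $E\sup|J|<\infty$. For a map $\pi:\Theta\to\Theta$ with $N$ values, put*
$$e(\pi)=E\sup_\theta|J_n(\theta)-J_n(\pi\theta)|+E\sup_\theta|J(\theta)-J(\pi\theta)|.$$

*(i) Under Condition 2(i), $E\sup|J|\le Cd^{1/2}$. For $n\ge d$ and $H=d\log(en/d)$, there is a Borel $\pi$ with $\log(2N)\le CH$ and $e(\pi)\le CHn^{-1/2}$.*

*(ii) Under Condition 2(ii), for each integer $l_0\ge0$ with $2^{l_0}\le n^{1/2}$, there is a Borel $\pi$ with $N\le C2^{vl_0}$ and $e(\pi)\le C(2^{-\kappa l_0}+n^{-\kappa})$.*

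**Proof** For $J$ we use Dudley's entropy bound (van der Vaart and Wellner (1996), Corollary 2.2.8). If $N(u)$ denotes the covering number in the standard deviation metric, the expected supremum of increments over distances at most $\sigma$ is at most $C\int_0^\sigma[\log N(u)]^{1/2}du$. Finiteness of the integral gives a uniformly continuous version.

Part (i): By Haussler (1995), for any law of $X$ there are at most $(C/\delta)^d$ rules such that every rule disagrees with one of them with probability at most $\delta$. Take $\delta=d/n$ and let $\pi$ map to such a net. Since $var[J(\theta)-J(\theta')]\le\rho(\theta,\theta')$, Dudley's bound gives $E\sup|J|\le Cd^{1/2}$. It also bounds the Gaussian part of $e(\pi)$ by $C(\delta H)^{1/2}$.

For the empirical part we use the following case of van der Vaart and Wellner (2011, Theorem 2.1). Suppose a suitably measurable class of functions is bounded by one, has second moments at most $\sigma^2\le1$, and has $L_2(Q)$ covering numbers at most $(C/u)^V$ for every $Q$. Then the expected supremum of its empirical process is at most
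$$C\big\{\sigma[V\log(e/\sigma)]^{1/2}+n^{-1/2}V\log(e/\sigma)\big\}.$$
Apply this to the differences $s(\cdot,\theta)-s(\cdot,\pi\theta)$, with $V=4d$ and $\sigma^2=\delta$. Since $(\delta H)^{1/2}\le Hn^{-1/2}$, the claim follows.

Part (ii): Variables bounded by one and separated by $i$ periods have covariance at most $4\alpha(i)$ in absolute value (Ibragimov and Linnik (1971)). Hence, for $|f|\le1$,
$$\sum_{i\ge0}|cov[f(Z_1),f(Z_{1+i})]|\le\sum_{i\ge0}\min\{C(1+i)^{-A},2E|f|\}\le C(E|f|)^{1-1/A}.\tag{2}$$
Thus $J$ is well defined and $var[J(\theta)-J(\theta')]\le C\rho(\theta,\theta')^{1-1/A}$. Dudley's bound gives the required version, together with
$$E\sup_{\rho(\theta,\theta')\le\delta}|J(\theta)-J(\theta')|\le C\delta^\kappa.\tag{3}$$

We next use the Fuk–Nagaev inequality of Rio (2017, Theorem 6.2). For centered variables $|\zeta_i|\le2$ with $\alpha(i)=O(i^{-A})$, any fixed $q\ge1$ and all $y>0$, it gives
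$$P\Big(\Big|\sum_{i\le n}\zeta_i\Big|\ge4y\Big)\le4\Big(1+\frac{y^2}{qs_n^2}\Big)^{-q/2}+Cny^{-A-1},\qquad s_n^2=\sum_{i,j\le n}|cov(\zeta_i,\zeta_j)|.$$
Write $\nu_nf=n^{-1/2}\sum_{i\le n}[f(Z_i)-Ef(Z)]$. If $|f|\le1$ and $E|f|\le2^{1-l}$, then by (2), with $\sigma_l=2^{-l(1-1/A)/2}$,
$$P(|\nu_nf|>x)\le C(\sigma_l/x)^q+Cn^{(1-A)/2}x^{-A-1}.$$
Fix $q>1$ with $v/q<(1-1/A)/2$. For a family of at most $C2^{vl}$ such functions, integrating the union bound truncated at one gives
$$E\max_f|\nu_nf|\le C\sigma_l2^{vl/q}+C\big(2^{vl}n^{(1-A)/2}\big)^{1/(A+1)}.\tag{4}$$

Since $A>1+v$, we can choose $\chi$ with $1/2<\chi<(A-1)/(2v)$. Put $L=\lceil\chi\log_2n\rceil$. At each level $l$, take at most $C2^{vl}$ brackets of size $2^{-l}$ with values in $[-1/2,1/2]$. Assign each $\theta$ to the first bracket containing $s(\cdot,\theta)$, and let $\pi_l\theta$ be a fixed representative of that bracket. (The sets of $\theta$ belonging to a given bracket are coanalytic and cover $\Theta$. By the reduction theorem they can be shrunk to a Borel partition, which we use for the assignment.)

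Set $\theta_L=\pi_L\theta$, $\theta_{l-1}=\pi_{l-1}\theta_l$ and $\pi\theta=\theta_{l_0}$. The link $s(\cdot,\theta_l)-s(\cdot,\theta_{l-1})$ is determined by $\theta_l$ and has $L_1$ norm at most $2^{1-l}$, so (4) applies to the links at level $l$. If $B$ is the width of the level $L$ bracket of $\theta$, then
$$|J_n(\theta)-J_n(\theta_L)|\le|\nu_nB|+2n^{1/2}2^{-L},$$
and (4) applies to these widths too. Summing over levels bounds the empirical part of $e(\pi)$ by
$$C2^{-\kappa l_0}+C\big(n^{v\chi+(1-A)/2}\big)^{1/(A+1)}+2n^{1/2-\chi}.$$
Both powers of $n$ are negative. Finally $\rho(\theta,\pi\theta)\le2^{1-l_0}$, so (3) bounds the Gaussian part. ■

**Lemma 3** *Assume Condition 1. For $\theta_1,\dots,\theta_N\in\Theta$ and $\mu\in\mathbb R^N$, the Wasserstein distance between $\max_k[J_n(\theta_k)+\mu_k]$ and $\max_k[J(\theta_k)+\mu_k]$ is at most*

*(i) $C[\beta^{-1}\log(2N)+\beta^2n^{-1/2}]$ for $0<\beta\le n^{1/2}$, under Condition 2(i);*

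*(ii) $C[\beta^{-1}\log(2N)+N^2\beta^2n^{-\kappa}]$ for $\beta\ge1$, under Condition 2(ii).*

*The constants do not depend on $N$, $\mu$ or the $\theta_k$.*

**Proof** Let $\phi$ have Lipschitz constant one, and let $\phi_\beta$ be its convolution with the $N(0,\beta^{-2})$ density. Then $|\phi-\phi_\beta|\le1/\beta$ and $|\phi_\beta^{(j)}|\le C\beta^{j-1}$ for $j=1,2,3$. Define
$$F(z)=\beta^{-1}\log\sum_ke^{\beta(z_k+\mu_k)},\qquad\Phi=\phi_\beta\circ F,\qquad P_k(z)=\partial_kF(z).$$
The function $\Phi(z)$ is within $C\beta^{-1}\log(2N)$ of $\phi(\max_k[z_k+\mu_k])$.

The $P_k(z)$ are probability weights. The first three derivatives of $F$ in a direction $u$ are the mean, $\beta$ times the variance, and $\beta^2$ times the third central moment of the $u_k$ under these weights. Hence
$$|\partial_k\Phi|\le1,\qquad|\partial_k\partial_l\Phi|\le C\beta,\qquad|D^3\Phi(z)[u,u,u]|\le C\beta^2\sum_kP_k(z)|u_k|^3.\tag{5}$$

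Part (i): Let $U_i$ have coordinates $n^{-1/2}[s(Z_i,\theta_k)-S(\theta_k)]$. Replace the $U_i$ one at a time by independent centered Gaussian vectors $V_i$ with the same covariance. At each step expand $\Phi$ around the sum $z$ of the other vectors. The terms of order one and two cancel in expectation. By Jensen's inequality, for $0\le t\le1$,
$$P_k(z+tu)\le P_k(z)\exp\Big\{t\beta\Big[u_k-\sum_lP_l(z)u_l\Big]\Big\}.$$
Given $z$, the variables $n^{1/2}u_k$ and $\beta[u_k-\sum_lP_l(z)u_l]$ are bounded by two if $u=U_i$. They are centered normal with variance at most one if $u=V_i$. By (5) and the Cauchy–Schwarz inequality, each expected remainder is at most $C\beta^2n^{-3/2}$. Summing over $i$ proves (i).

Part (ii): We may assume $n$ is large. Choose $\epsilon>0$ with $A(1/2-2\epsilon)>1/2$. Divide the sample into $K=\lfloor n/(m+m')\rfloor$ blocks of length $m=\lceil n^{1/2-\epsilon}\rceil$, separated by gaps of length $m'=\lceil n^{1/2-2\epsilon}\rceil$. Let $U_i$ be the contribution of block $i$ to $(J_n(\theta_k))_k$.

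By (2), a sum of $s(Z_j,\theta)$ over any index set has variance at most $C$ times the size of the set. Only $O(n^{1-\epsilon})$ observations lie outside the blocks, so dropping them changes $E\Phi$ by at most $C(Nn^{-\epsilon})^{1/2}$. Also $|U_{ik}|\le mn^{-1/2}$ and $EU_{ik}^2\le Cm/n$. If $\Gamma$ is the covariance matrix of $(J(\theta_k))_k$, then
$$|K\,EU_{ik}U_{il}-\Gamma_{kl}|\le Cn^{-\epsilon}+C\sum_{j\ge1}\min(1,j/m)\alpha(j)\le Cn^{-\kappa}.\tag{6}$$

Let $V_i$ be i.i.d. $N(0,\Gamma/K)$, independent of the data, and put $z_i=\sum_{j<i}U_j+\sum_{j>i}V_j$. Expand $E\Phi(z_i+U_i)-E\Phi(z_i+V_i)$ to second order. Conditionally on the $V_j$, the covariance inequality applies to functions of $z_i$ and $U_i$. By (5) and (6):

- The first order terms total at most $CN\alpha(m')mn^{-1/2}$.
- The second order terms total at most $CN^2\beta[\alpha(m')m^2/n+n^{-\kappa}/K]$.
- The remainders total at most $CN\beta^2[m^2n^{-3/2}+K^{-3/2}]$.

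Summing over $i\le K\le n/m$ gives at most
$$CN^2\beta^2\big[n^{1/2}\alpha(m')+n^{-\kappa}+mn^{-1/2}+K^{-1/2}\big].$$
Each term in brackets is bounded by a constant times a negative power of $n$. ■

For $\tau\ge0$ define
$$M_n(\tau)=\sup_\theta[J_n(\theta)-\tau\Delta(\theta)],\qquad M(\tau)=\sup_\theta[J(\theta)-\tau\Delta(\theta)].$$
Note that $M_n(n^{1/2})=\xi_n$ and that $\hat\theta_n$ attains this supremum.

**Lemma 4** *Under Conditions 1 and 2, $\sup_{\tau\ge0}\mathcal W(M_n(\tau),M(\tau))\le\varepsilon_n$. Here $\varepsilon_n=Cd^{1/2}(d/n)^{1/6}\log(en/d)$ for $n\ge d$ under Condition 2(i), and $\varepsilon_n=Cn^{-\kappa}$ under Condition 2(ii).*

**Proof** Take $\pi$ from Lemma 2, with values $\theta_1,\dots,\theta_N$, and set $\mu_k=-\tau\inf\{\Delta(\theta):\pi\theta=\theta_k\}$. Then
$$\Big|M_n(\tau)-\max_k[J_n(\theta_k)+\mu_k]\Big|\le\sup_\theta|J_n(\theta)-J_n(\pi\theta)|,$$
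and likewise for $M(\tau)$. So the distance is at most $e(\pi)$ plus the bound of Lemma 3, whatever the value of $\tau$.

Under Condition 2(i), take $\beta=n^{1/2}(d/n)^{1/3}$. Under Condition 2(ii), take $\beta=n^a$ and $l_0=\lfloor a\log_2n\rfloor$, where $0<a<1/2$ and $(2v+2)a$ is smaller than the exponent $\kappa$ of Lemma 3. ■

**Proof (Proposition 1)** The function $M(\tau)$ is a supremum of affine functions with slopes in $[-1,0]$, and $|M(\tau)|\le\sup|J|$. For $t>0$,
$$\sup_{\Delta\le t}J-\tau t\le M(\tau)\le\max\Big\{\sup_{\Delta\le t}J,\ \sup_\Theta J-\tau t\Big\}.$$
The first inequality gives $M(\tau)\ge M^*$, and the second then gives $M(\tau)\downarrow M^*$ as $\tau\to\infty$. Hence
$$\psi(\tau)=EM(\tau)-EM^*$$
is convex and Lipschitz, and decreases to zero. We can write $\psi(\tau)=\int_\tau^\infty g(u)\,du$ with $g\ge0$ nonincreasing. Moreover $\psi(0)\le2E\sup|J|$.

Because $M(\tau)\ge M^*$, we have $\mathcal W(M(\tau),M^*)=\psi(\tau)$. Lemma 4 then gives
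$$|\mathcal W(\xi_n,M^*)-\psi(n^{1/2})|\le\varepsilon_n,\qquad|E\xi_n-EM^*-\psi(n^{1/2})|\le\varepsilon_n.\tag{7}$$
Here and below, sample sizes are at least $d$ under Condition 2(i).

Evaluating the objective of $M_m(\tau)$ at $\hat\theta_m$ shows that
$$M_m(\tau)\ge M_m(m^{1/2})+(m^{1/2}-\tau)\Delta(\hat\theta_m).$$
Take expectations at $\tau=(1\pm\eta)m^{1/2}$, where $0<\eta\le1/2$. Lemma 4 and the monotonicity of $g$ yield
$$g\big((1+\eta)m^{1/2}\big)-\frac{2\varepsilon_m}{\eta m^{1/2}}\le R_m\le g\big((1-\eta)m^{1/2}\big)+\frac{2\varepsilon_m}{\eta m^{1/2}}.\tag{8}$$

Part (a): Take $\eta=1/2$. Bound $\varepsilon_m$ by the decreasing sequence $\bar\varepsilon_m=Cd^{1/2}(d/m)^{1/7}$ under Condition 2(i), or $\bar\varepsilon_m=Cm^{-\kappa}$ under Condition 2(ii). Then
$$n^{-1/2}\sup_{m\ge n}R_m\le n^{-1/2}g(n^{1/2}/2)+4\bar\varepsilon_n/n.$$
The first terms sum to at most $\int_0^\infty u^{-1/2}g(u^{1/2}/2)\,du=4\psi(0)$, and the second terms are summable. Under Condition 2(i), $\psi(0)$ and $\sum_{n>d}\bar\varepsilon_n/n$ are at most $Cd^{1/2}$. The terms with $n\le d$ contribute at most $2d^{1/2}$ because $R_m\le1$.

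Part (b): For $a>0$, the function $u\mapsto g(au^{1/2})/(2u^{1/2})$ is nonincreasing, and its integral over $[x,\infty)$ is $\psi(ax^{1/2})/a$. Also $\sum_{m>n}\varepsilon_m/m\le C\varepsilon_n$. Dividing (8) by $2m^{1/2}$ and summing over $m>n$ gives
$$\frac{\psi\big((1+\eta)(n+1)^{1/2}\big)}{1+\eta}-\frac{C\varepsilon_n}\eta\le T_n\le\frac{\psi\big((1-\eta)n^{1/2}\big)}{1-\eta}+\frac{C\varepsilon_n}\eta.\tag{9}$$
For $\tau\ge n^{1/2}/2$ we have $\tau g(\tau)\le2\psi(\tau/2)\le2\psi(n^{1/2}/4)$. On this range, therefore, $|\psi(\tau)-\psi(\tau')|\le2\psi(n^{1/2}/4)|\log(\tau/\tau')|$. It follows from (9) that
$$|T_n-\psi(n^{1/2})|\le C(\eta+1/n)\,\psi(n^{1/2}/4)+C\varepsilon_n/\eta.\tag{10}$$
Use $\psi\le\psi(0)$. Choose $\eta=\frac12(d/n)^{1/14}$ under Condition 2(i) and $\eta=\frac12n^{-\kappa/2}$ under Condition 2(ii). Combining (10) with (7) proves (b).

Part (c): By part (a) and Karamata's theorem, $T_n$ has the order of a regularly varying sequence with index $1/2-\gamma>-1/6$. Hence $\varepsilon_n=o(T_n)$ and $T_{\lfloor n/40\rfloor}=O(T_n)$. The left inequality in (9), at $\lfloor n/40\rfloor$ with $\eta=1/2$, now gives $\psi(n^{1/2}/4)=O(T_n)$. Divide (7) and (10) by $T_n$, let $n\to\infty$, and then let $\eta\downarrow0$. ■

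For the examples put $q=4/3$. Call a positive sequence $(w_j)_{j\ge0}$ *admissible* if $\sum_jw_j=1$ and $1/q\le w_{j+1}/w_j\le q$ for all $j$.

**Lemma 5** *For each admissible sequence there is a threshold problem such that, for every choice of maximizers, all large $j$ and $4^j\le n<4^{j+1}$,*
$$c\,2^{-j}w_j\le R_n\le C\,2^{-j}w_j.$$

**Proof** Constants may depend on the sequence. Put
$$t_j=\Big(\sum_{i\ge j}w_i\Big)^2,\qquad I_j=[t_{j+1},t_j),\qquad m_j=t_j-t_{j+1},\qquad D_j=2^{-j}(m_0m_j)^{1/2}.$$
Since $m_j=w_j(t_j^{1/2}+t_{j+1}^{1/2})$ and $q^{-2}\le t_{j+1}/t_j\le1$,
$$w_j\le m_jt_j^{-1/2}\le2w_j,\qquad q^{-2}\le m_{j+1}/m_j\le q,\qquad 1/3\le D_{j+1}/D_j\le2/3.\tag{11}$$
Let $f=D_j/m_j$ on $I_j$, with $f(0)=0$ and $f(1)=1$. Then $f=1$ on $I_0$, and the ratio of its values on $I_{j+1}$ and $I_j$ is at most $q/2$. Thus $p(x)=[1-f(x)]/2$ defines a threshold problem. In it,
$$\Delta(\theta)=\int_0^\theta f(x)\,dx,\qquad D_j\le\Delta(t_j)\le3D_j,$$
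and $\hat\theta_n$ maximizes $\sum_lY_l1\{X_l<\theta\}$.

Generate the outcomes as follows. Mark observation $l$ with probability $f(X_l)$, and draw an independent fair sign $\sigma_l$. Set $Y_l=-1$ if $l$ is marked and $Y_l=\sigma_l$ otherwise.

We use one fact about a simple random walk $(\Sigma_k)$ started at zero. By the reflection principle and the standard bounds on central binomial probabilities,
$$P\Big(\max_{0\le k\le N}\Sigma_k\le u\Big)=P(-\lfloor u\rfloor-1\le\Sigma_N\le\lfloor u\rfloor)\asymp\min\Big\{1,\frac{u+1}{(N+1)^{1/2}}\Big\},\tag{12}$$
uniformly in $u\ge0$ and $N\ge0$.

Fix $4^j\le n<4^{j+1}$ and write $L_i=(nm_i)^{1/2}$. Then
$$L_i\ge m_0^{1/2}2^jq^{-i},\qquad m_0^{1/2}2^{j-i}L_i\le nD_i\le2^{j-i+1}L_i.\tag{13}$$
In particular $L_j\to\infty$.

*Lower bound.* The expected number of marked observations below $t_j$ is $n\Delta(t_j)\le6L_j$. By the Markov and Chebyshev inequalities, for large $j$ the following hold together with probability at least $1/4$:

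- At most $24L_j$ observations below $t_j$ are marked.
- At most $4nt_j$ observations lie below $t_{j+1}$.
- At least $L_j^2/2$ observations lie in $I_j$.

Condition on covariates and marks with these properties. Consider the two events
$$\sum_{X_l\in I_j}\sigma_l>49L_j\qquad\text{and}\qquad\min_{\theta\le t_{j+1}}\ \sum_{\theta\le X_l<t_{j+1}}\sigma_l\ge-L_j .$$
They are independent. The first has probability at least $c$ by the central limit theorem. The second has probability at least $c(m_j/t_j)^{1/2}$ by (12). When both occur, every $\theta\le t_{j+1}$ satisfies
$$n[S_n(t_j)-S_n(\theta)]=\sum_{\theta\le X_l<t_j}Y_l>49L_j-L_j-48L_j=0.$$
Every maximizer then exceeds $t_{j+1}$ and has regret at least $D_{j+1}$. By (11),
$$R_n\ge cD_j(m_j/t_j)^{1/2}\ge c\,2^{-j}w_j.$$

*Upper bound.* For $i\ge0$ define
$$U=\max_{t_{i+1}<\theta\le t_i}\ \sum_{t_{i+2}\le X_l<\theta}Y_l,\qquad V=\max_{\theta\le t_{i+2}}\ \sum_{\theta\le X_l<t_{i+2}}(-\sigma_l)\ \ge0.$$
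Since $Y_l\le\sigma_l$, the event $\hat\theta_n\in(t_{i+1},t_i]$ implies $V\le U$. Given the covariates, $U$ and $V$ are independent, and $V$ is the maximum of a walk with $N=\#\{l:X_l<t_{i+2}\}$ steps. The binomial variable $N$ satisfies $E(N+1)^{-1}\le(nt_{i+2})^{-1}$. By (12) and the Cauchy–Schwarz inequality,
$$P\big(\hat\theta_n\in(t_{i+1},t_i]\big)\le C(nt_i)^{-1/2}\,\|(U+1)1\{U\ge0\}\|_2.\tag{14}$$

Let $U_0$ be the largest absolute deviation from their means of the sums defining $U$. Then $U\le U_0-nD_{i+1}$. After symmetrization these sums are partial sums of a simple random walk with a Binomial$(n,m_i+m_{i+1})$ number of steps. The Doob and Khintchine inequalities therefore give $\|U_0\|_6\le C(L_i+1)$.

For $i\ge j$, (13) bounds the norm in (14) by $C(L_i+1)\le Cq^{i-j}L_i$. For $i<j$, we have $L_i\ge m_0^{1/2}$, and the norm is at most
$$\|(U_0+1)U_0^2\|_2/(nD_{i+1})^2\le C4^{i-j}L_i.$$
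Regret on $(t_{i+1},t_i]$ is at most $3D_i$, and $D_iL_i(nt_i)^{-1/2}\le2^{1-i}w_i$ by (11). Using $w_i\le q^{|i-j|}w_j$, we obtain
$$R_n\le C2^{-j}w_j\Big[\sum_{i<j}(q/2)^{j-i}+\sum_{i\ge j}(q^2/2)^{i-j}\Big]\le C2^{-j}w_j.\qquad■$$

**Proof (Proposition 2)** For any summable $u_j\ge0$ there is an admissible sequence with $u_j=o(w_j)$. To see this, choose a summable $u_j'>0$ with $u_j=o(u_j')$, and take $w_j$ proportional to $\sum_iq^{-|i-j|}u_i'$. Below, $j$ is defined by $4^j\le n<4^{j+1}$.

Part (a): The sequence $u_j=2^ja_{4^j}$ is summable by Cauchy condensation. Lemma 5 gives $R_n\ge c2^{-j}w_j\ge a_{4^j}\ge a_n$ for large $n$.

Part (b): The same $u_j$ is summable, and $a_n\asymp a_{4^j}$ by regular variation. Also $u_{j+1}/u_j\to2^{1-2\gamma}\in(1/q,q)$. After changing finitely many terms and normalizing, $(u_j)$ is admissible, and Lemma 5 applies.

Part (c): Put $\bar e_j=\sup_{n\ge4^j}(|e_n|+n^{-1/15})$, $u_0=0$ and $u_{j+1}=\bar e_j-\bar e_{j+1}$. Choose an admissible sequence with $u_j=o(w_j)$. Lemma 5 gives $T_n\ge c\sum_{i>j}w_i\ge\bar e_j$ for large $n$. By Proposition 1(b), $\mathcal W(\xi_n,M^*)\ge T_n-Cn^{-1/14}\ge e_n$ eventually. ■

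**Proof (Proposition 3)** Let $X$ be uniform on $[0,2]$, let $Y=1$ if and only if $X<1$, and let $\omega=y/2$. For $j\ge1$ put $p_j=2^{-j-1}/j$. Choose disjoint intervals $I_j\subset[0,1)$ of probability $p_j$, and intervals $K_j\subset[1,2]$ of probability $p_j/100$.

A rule of level $j$ predicts $1$ exactly on $K_j\cup F$, where $F\subset I_j$ has at most $4^jp_j$ points. The model consists of these rules and the constant rule $-1$. They are indexed by a standard Borel space, hence by a Borel subset of $\mathbb R$. The constant rule is optimal in the model, and a rule of level $j$ has regret $p_j/100$.

Let $4^j\le n<4^{j+1}$, and let $N(B)$ count the observations in $B$. The $X_l$ are almost surely distinct. Deleting $F$ from any rule therefore changes $J_n$ by at most
$$n^{-1/2}\Big[4^jp_j+N\Big(\bigcup_{i>j}I_i\Big)\Big]=O_p(1/j).$$
Rules based on intervals form a Donsker class, so the whole class is Donsker.

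Measure $nS_n$ relative to its value at the constant rule. The best rule of level $j$ scores $\min\{\lfloor4^jp_j\rfloor,N(I_j)\}-N(K_j)$. Since $np_j\to\infty$, this exceeds $np_j/5$ with probability tending to one. Every rule of level at least $j+4$ scores at most $N(\bigcup_{i\ge j+4}I_i)$. This count has mean at most $np_j/8$, so it is below $np_j/6$ with probability tending to one. On both events every maximizer has level at most $j+3$. Hence $R_n\ge p_{j+3}/200\ge c\,n^{-1/2}/\log n$ for large $n$. ■
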